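\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\K}{\mathcal K}
\newcommand{\cb}{\bar c}
\newcommand{\xb}{\bar x}
\newcommand{\one}{\mathbf 1}

\title{Random effects protect the Benjamini--Hochberg procedure\\ against every Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
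When both the means and the correlations of Gaussian test statistics are least favourable, the
false discovery rate (FDR) of the Benjamini--Hochberg (BH) procedure exceeds its level $\alpha$ by
a factor that diverges as $\alpha\to0$. We show that this inflation disappears if the correlation
remains least favourable but the effects are drawn at random, as in the two-groups model. For
independent effects whose tails are smooth, comparable across tests and signs, and not extremely
sparse, $\FDR\le\{\pi_0+o(1)\}\alpha$ as $\alpha\to0$. The bound is uniform over the number of tests
and over \emph{all} correlation matrices, singular ones included, and holds for one- and two-sided
tests. In particular, given any two-groups prior with a normal-mixture, Laplace or Student
alternative, BH has $\FDR\le\alpha$ at every sufficiently small level, simultaneously in every
dimension and under every Gaussian correlation. At arbitrary levels and sparsities the FDR is at
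most a constant times $\alpha$. The proof follows the BH cutoff as one null statistic is raised, and
shows that the cutoff cannot keep up with it. We also answer a question of \citet{sun2026}, who
asked whether exchangeable designs always have $\FDR\le\alpha$. They do not, even for smooth
symmetric effects, so the $o(1)$ term cannot be removed.
\end{abstract}

\section{Introduction}

We observe $z=\theta+\varepsilon\in\mathbb R^p$, where $\varepsilon\sim N_p(0,\Sigma)$ for a correlation
matrix $\Sigma$, and apply BH at level $\alpha$ to the hypotheses $\theta_j=0$. With $\pi_0$ the
proportion of true nulls, the FDR is at most $\pi_0\alpha$ under independence or positive regression
dependence \citep{bh1995,by2001}. Two-sided tests were long believed to be safe under every $\Sigma$
\citep{reiner2007,benjamini2010}, until \citet{dobriban2026} found a counterexample. The worst-case
FDR is now known to be of order at least $\alpha\sqrt{\log(1/\alpha)}$ \citep{lei2026} and at most
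$\alpha\log(1/\alpha)$ \citep{wei2026}, and a lower bound on the eigenvalues of $\Sigma$ does not
prevent the inflation \citep{wei2026}. More is known under the global null. There \citet{wei2026}
bounds the two-sided FDR by $e\alpha$, and by $\{1+o(1)\}\alpha$ under conditions on the spectrum or
the dimension, while \citet{zhang2026} obtains the bound $\alpha$ at levels that are small in terms
of $p$.

The counterexamples match the size and sign of each effect to the correlations of its test.
\citet{sun2026} proposed that the absence of such matching is the reason BH behaves well in
simulations, which usually assign effects to tests at random. For these \emph{exchangeable}
designs, \citet{sun2026} expands the large-$p$ FDR of a factor model around independence, and asks
whether $\FDR\le\alpha$ persists when the correlation is strong. Random assignment is also the
premise of the two-groups model \citep{efron2001,genovese2004}, so the question is whether BH is
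valid under arbitrary Gaussian correlation in the standard model of large-scale testing. We prove
the following.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item For independent effects with smooth, comparable tails, no correlation matrix is worse than
  the identity, to first order in $\alpha$ and uniformly in $p$ (Theorem~\ref{thm:main}). We assume
  no factor structure, decay of correlations or eigenvalue bound, and the effects need not be
  symmetric.
\item For each of the usual two-groups priors there is an $\alpha_0>0$ such that $\FDR\le\alpha$ for
  all $\alpha\le\alpha_0$, all $p$ and all $\Sigma$ (Corollary~\ref{cor:exact}).
\item At every level, and however sparse the effects, $\FDR/\alpha$ is bounded by a constant that
  depends only on the regularity of the tails (Theorem~\ref{thm:const}).
\item The question of \citet{sun2026}, read literally, has a negative answer, and neither
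  smoothness nor comparability can be dropped from Theorem~\ref{thm:main}
  (Proposition~\ref{prop:counter}).
\end{enumerate}

Earlier guarantees in the presence of signals that go beyond positive dependence either restrict the
dependence in other ways \citep{storey2004,delattre2016,sun2026} or lose a factor that diverges with
$p$ or $1/\alpha$ \citep{by2001,lei2026,shang2026,wei2026}. We use the usual leave-one-out form of the
FDR \citep{ferreira2006}, and condition on regression residuals as in \citet{fithian2022}. The
observation that negatively correlated statistics contribute little to a rejection count is used
under the global null by \citet[Theorem~3.4]{wei2026}. Our main new steps are a moving threshold
that keeps a BH crossing alive (Section~\ref{sec:persist}), and a bound on the cutoff obtained from
the Caro--Wei inequality of graph theory (Section~\ref{sec:tail}).

\section{FDR control under arbitrary correlation}\label{sec:main}

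We treat two-sided $p$-values $2\Phib(|z_j|)$ and one-sided $p$-values $\Phib(z_j)$ together; in the
one-sided case we take $\theta_j\ge0$. A \emph{signed test} is a pair $k=(j,s)$, where $s=\pm1$ in the
two-sided case and $s=1$ in the one-sided case. Let $\K$ be the set of signed tests, $n=|\K|$, and
$(z_k,\theta_k,\varepsilon_k)=s\,(z_j,\theta_j,\varepsilon_j)$. Put
\[
S_k(y)=\P\{\theta_k>\max(y,0)\},\qquad y\in\mathbb R .
\]

\begin{assumption}\label{ass}
The effects $\theta_1,\dots,\theta_p$ are independent of one another and of $\varepsilon$, and $B\ge1$ is
a constant.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item \emph{Smoothness.} $S_k(0)>0$ and $S_k(y)=S_k(0)\exp(-\int_0^yh_k)$, where the hazard
  $h_k\ge0$ vanishes on $(-\infty,0)$ and $h_k(y')\le h_k(y)+B(1+y'-y)$ for all real $y\le y'$.
\item \emph{Comparability.} $S_k(y)\le e^{B(1+y)}S_{k'}(y)$ for all $k,k'\in\K$ and $y\ge0$.
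\item \emph{Limited sparsity.} Either $\min_kS_k(0)\ge\alpha^B$ or $p\le\alpha^{-B}$.
\end{enumerate}
\end{assumption}

Conditions (A1) and (A2) hold in the following cases, which are checked in
Appendix~\ref{app:proofs}. For one-sided tests, condition the alternative to be positive.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The $\theta_j$ are i.i.d.\ from a fixed $g=\pi_0\delta_0+(1-\pi_0)g_1$ with $\pi_0<1$, and $g_1$ is a
  Laplace, logistic or Student law, or a finite mixture of nondegenerate normal laws with any
  means. This includes the normal scale mixtures of \citet{sun2018}.
\item The same with any $\pi_0<1$ and $g_1=\nu*N(0,\sigma^2)$, where $\nu$ is \emph{any} symmetric law.
  Here $B=\max(1,\sigma^{-2})$, so $\pi_0$ and $\nu$ may be tuned to $\alpha$, $p$ and $\Sigma$.
\item $\theta_j\sim(1-\pi_{1j})\delta_0+\pi_{1j}N(\mu_j,\sigma^2)$, with the $\pi_{1j}$ bounded away from zero
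  and the $\mu_j$ bounded. These may be aligned with $\Sigma$ in any way.
\end{enumerate}

Let $p_0=\#\{j:\theta_j=0\}$ and $\pi_0=\E p_0/p$. With $\FDP$ the false discovery proportion, write
$\FDR(\theta)=\E[\FDP\mid\theta]$ and $\FDR=\E\,\FDP$.

\begin{theorem}\label{thm:main}
For each $B$ there is a function $\eta_B$, with $\eta_B(\alpha)\to0$ as $\alpha\to0$, such that under
(A1)--(A3), for every $p$ and every correlation matrix $\Sigma$,
\[
\E\Big[\Big(\FDR(\theta)-\frac{p_0}{p}\,\alpha\Big)_+\Big]\le\eta_B(\alpha)\,\alpha .
\]
In particular $\FDR\le\{\pi_0+\eta_B(\alpha)\}\,\alpha$.
\end{theorem}

Because the positive part is controlled, the theorem also concerns fixed effects. Given $\Sigma$,
Markov's inequality shows that $\FDR(\theta)\le(p_0/p+\sqrt{\eta_B})\,\alpha$ outside a set of effect
vectors of probability at most $\sqrt{\eta_B}$. For a fixed prior, (A3) holds at all small levels, and
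$\Sigma=I$ gives $\FDR=\pi_0\alpha$. Hence we obtain exact control.

\begin{corollary}[Two-groups model]\label{cor:exact}
Let the effects be i.i.d.\ from a fixed law $g$ that satisfies (A1) and (A2), for instance one of
those in (i). Then
\[
\lim_{\alpha\to0}\ \sup_{p,\Sigma}\ \frac{\FDR}{\alpha}=\pi_0<1 .
\]
Consequently there is $\alpha_0(g)>0$ such that $\FDR\le\alpha$ for all $\alpha\le\alpha_0(g)$, all $p$ and
all $\Sigma$.
\end{corollary}

The second theorem needs neither a small level nor (A3). It therefore covers the sparse regime,
which lies outside the expansion of \citet{sun2026}.

\begin{theorem}\label{thm:const}
For each $B$ there is a constant $K_B$ such that under (A1) and (A2), $\FDR\le K_B\,\alpha$ for every
$\alpha\in(0,1)$, every $p$ and every correlation matrix $\Sigma$.
\end{theorem}

\begin{remark}[Scope]
The proofs do not give useful numerical values of $\alpha_0$ or $K_B$, so they do not certify a
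conventional level such as $0.05$. Condition (A1) excludes alternatives with atoms or bounded
support. A symmetric alternative of that kind is covered by (ii) after an arbitrarily small, fixed
amount of normal smoothing.
\end{remark}

\section{The cutoff along a regression line}\label{sec:line}

From now on $\alpha<1/4$. Let $\Lambda=-\log\Phib$ and $\lambda=\Lambda'$. The function $\Lambda$ is convex,
and $c\le\lambda(c)\le c+1$ for $c\ge0$. The number of rejections that BH requires at the cutoff $c$ is
\[
b(c)=n\Phib(c)/\alpha .
\]
The possible cutoffs $c_1>\dots>c_p>0$ are defined by $b(c_l)=l$, and $c_p^2\sim2\log(1/\alpha)$ as
$\alpha\to0$.

Fix a reference signed test $a=(i,s)$. Regress the noise on $\varepsilon_a$, writing
$\varepsilon_k=\rho_k\varepsilon_a+w_k$. Then $|\rho_k|\le1$, $w_k\sim N(0,1-\rho_k^2)$, and $w$ is independent
of $\varepsilon_a$. Holding $w$ and $\theta$ fixed and setting $\varepsilon_a=x$ gives
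\[
e_k(x)=\rho_kx+w_k,\qquad z_k(x)=\theta_k+e_k(x).
\]
Sums and counts over $k$ will omit the signed tests that belong to $i$. Define
\[
N(c,x)=\#\{k:z_k(x)\ge c\},\qquad C_a(x)=\min\{c>0:1+N(c,x)\ge b(c)\}.
\]
We write $C$ for $C_a$ when $a$ is fixed.

\begin{lemma}\label{lem:line}
The cutoff $C_a(x)$ belongs to $\{c_1,\dots,c_p\}$, and
\begin{equation}\label{eq:I}
\FDR(\theta)=\frac\alpha n\sum_{a:\,\theta_a=0}\E[I_a\mid\theta],\qquad
I_a=\int_{c_p}^\infty e^{\Lambda(C_a(x))-\Lambda(x)}\,\one\{C_a(x)\le x\}\,d\Lambda(x).
\end{equation}
Moreover, for $0\le\delta<1$ and any $x'$, the points $x\ge x'$ at which
\begin{equation}\label{eq:slow}
C_a(x)\le x'+\delta(x-x')
\end{equation}
contribute at most $1/(1-\delta)$ to $I_a$.
\end{lemma}

The integrand in \eqref{eq:I} is at most one, and $I_a=1$ if the cutoff does not depend on $x$.
A large FDR therefore requires a cutoff that follows the null statistic outwards. Positive
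dependence would forbid any outward movement. We shall prove the weaker property \eqref{eq:slow}
with a small $\delta$, where $x'$ is the first value at which $a$ is rejected.

\section{How large the cutoff can be}\label{sec:tail}

Throughout, $K$ denotes positive constants that depend only on $B$, and $\gamma=1/\{5(B+1)\}$. Let $S$
be any one of the functions $S_k$, and set
\[
M(c)=\sup_{y\ge0}\ \Phib(y)\,S(c-y),\qquad W(c)=\frac{nM(c)}{b(c)}=\frac{\alpha M(c)}{\Phib(c)} .
\]
Up to a factor $e^{Kc}$, $W(c)$ is the expected number of signals beyond $c$, divided by the number
that BH requires. The next lemma locates a point $\cb$ just past the solution of $W=1$.

\begin{lemma}\label{lem:tail}
Under (A1) and (A2) there are a constant $m_1=m_1(B)\ge3$ and a nonrandom $\cb\ge m_1$ such that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $W(c)\le\exp\{Kc-\gamma c(\cb-c)\}$ for $m_1\le c\le\cb+1$.
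\item $\Phib(\cb)\le\alpha$; and $\cb\le K\sqrt{\log(1/\alpha)}$ if $S(0)\ge\alpha^B$.
\item For every $\Sigma$ and $x\ge\cb$, \ $n^{-1}\sum_{a\in\K}\P\{C_a(x)>x-2\}\le Kxe^{-x}$.
\end{enumerate}
\end{lemma}

Part (c) is not a law of large numbers, since under strong correlation a count is typically far
below its expectation. It holds because we condition on one large noise value. For most choices of
that coordinate, enough other noise values are then large as well, and by (A2) they receive their
share of the effects. This is the step that uses the random placement of the signals.

\section{Why a crossing persists}\label{sec:persist}

By Lemma~\ref{lem:tail}(b) we can fix $D=D(B)\ge16$ such that (A3) implies
$\min(\cb,c_1+1)\le Dc_p$ for all small $\alpha$. In this section we assume (A1) and (A2), and fix
$\delta\in(0,\delta_0]$, where $\delta_0=\delta_0(B)\le\gamma/6$ is sufficiently small. We work at a scale $m$.
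A quantity is \emph{negligible} if it is $O(m^{-A})$ as $m\to\infty$ for every $A$. Here and below,
implied constants may depend on $A$, $B$ and $\delta$, and on nothing else.

Call $k$ \emph{active} if $\theta_k>0$. Call it \emph{fast} if $\rho_k\ge\delta$, and \emph{slow} otherwise.
Put $r=m^{-1/4}$. A slow $k$ is \emph{irregular} at $(c,x)$ if $h=h_k(c-e_k(x))$ satisfies
\begin{equation}\label{eq:irr}
h>(1-4\gamma)c,\qquad\text{or}\qquad h>rc\ \text{ and }\ \rho_k\le-r .
\end{equation}

\begin{lemma}\label{lem:irr}
Let $Q$ be the square $[m/2,\ \min(Dm,\cb)+1]^2$ in the $(c,x)$ plane, and let $m$ be large.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\E\sup_Q\,b(c)^{-1}\sum_{k\ \mathrm{irregular}}(h_kS_k)(c-e_k(x))$ is negligible.
\item $\E\sup_Q\,b(c)^{-1}\#\{k\ \mathrm{slow}:e_k(x)\ge c\}\le\alpha\exp(Km+m^2/4)$.
\item If $\cb>Dm$, then $\E\sup_{[m,5m]^2}b(c)^{-1}\#\{k\ \mathrm{active}:\rho_k<0,\ z_k(x)\ge c\}$ is
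  negligible.
\end{enumerate}
\end{lemma}

Now raise $x$ at unit speed, and move a threshold $c$ after it at speed $\delta$. The required count
$b(c)$ decays at rate at least $\delta c$. Fast tests keep up with the threshold, so none of them is
lost. A slow active test is lost at rate $(\delta-\rho_k)h$, which is strictly below $\delta c$ unless it
is irregular. The ratio of the count to the requirement therefore grows. To state this precisely, let
\[
N^\circ(c,x)=\#\{k\text{ fast or active}:z_k(x)\ge c\}\le N(c,x),\qquad l_0=\lceil c_1^{1/20}\rceil .
\]

\begin{lemma}[Moving threshold]\label{lem:slide}
Outside an event of negligible probability, the following holds simultaneously for all
$m\le c'\le x'\le x\le\min(Dm,\cb)$ and $u\in[\frac12,1]$. If $N^\circ(c',x')\ge u\,b(c')$, and
$c=c'+\delta(x-x')$ satisfies $b(c)\ge l_0$, then
\[
\frac{N^\circ(c,x)}{b(c)}\ \ge\ \min\big\{2,\ u-4\delta^3+\gamma\delta m(x-x')\big\}.
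\]
\end{lemma}

When there are few rejections, the counts do not concentrate. The relevant range of $x$ is then so
short that a crossing is unlikely to be lost at all. Define
\[
\xb=\min\{\cb,\ b^{-1}(\delta)\},\qquad J=\{x\in[c_p,\xb]:b(x)\le l_0^2\}.
\]

\begin{lemma}[Few rejections]\label{lem:few}
As $c_1\to\infty$, with probability $1-O(c_1^{-1/20}\log c_1)$ the following holds for all
$l\le\min(l_0^2,p)$ and all $x'\le x$ in $J$: if $1+N(c_l,x')\ge l$, then $1+N(c_l,x)\ge l$.
\end{lemma}

The tests omitted from $N^\circ$ are those that are slow and inactive. Under (A3) they are too few to
matter at small $\alpha$, by Lemma~\ref{lem:irr}(b), and Theorem~\ref{thm:main} follows. Without (A3),
the Simes bound of \citet{wei2026} shows that they make up half of the rejections with probability
$O(\alpha)$. Lemma~\ref{lem:slide} with $u=\frac12$ then gives Theorem~\ref{thm:const}.

\section{Three counterexamples}\label{sec:counter}

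\begin{proposition}\label{prop:counter}
Consider two-sided tests with effects i.i.d.\ from $\pi_0\delta_0+(1-\pi_0)g_1$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $c^2=3\log(1/\alpha)$, $1-\pi_0=2\Phib(c)/\alpha$ and
  $g_1=\frac12N(-\frac32c,1)+\frac12N(\frac32c,1)$, and let all correlations equal $\frac12$. For some
  $\kappa>0$ and all small $\alpha$, (A1)--(A3) hold with $B=1$, and
  \[\liminf_{p\to\infty}\FDR\ \ge\ \alpha\Big\{1+\frac{\kappa}{\sqrt{\log(1/\alpha)}}\Big\}.\]
\item Let $0<\pi_0<1$, and let $g_1$ be the equal mixture of the laws of $\sigma_+|Z|$ and $-\sigma_-|Z|$,
  where $Z\sim N(0,1)$ and $\sigma_+>\sigma_->0$. Let all correlations equal a sufficiently small fixed
  $\rho>0$. Then (A1) and, for small $\alpha$, (A3) hold, but
  $\liminf_{\alpha\to0}\liminf_{p\to\infty}\FDR/(\pi_0\alpha)>1$.
\item Let $p=2$, $\Sigma_{12}=1$ and $\pi_0=\frac12$, and let $g_1$ be uniform on $\{\pm(c_1+c_2)\}$. Then
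  (A2) and (A3) hold, but $\FDR/(\pi_0\alpha)\to9/8$ as $\alpha\to0$.
\end{enumerate}
\end{proposition}

The design in (a) has constant loadings and symmetric effects, so it is exchangeable in the sense of
\citet[Corollary~1]{sun2026}. A large common factor pushes half of the signals further beyond the
cutoff, which gains nothing, and pulls the other half across it. The cutoff then moves outwards,
though only by $O(1/c)$. In (b) the heavier tail supplies the discoveries even when the factor opposes
it, and the cutoff moves at a speed that does not vanish. Part (c) is a random-effects version of the
two-test configuration studied by \citet{reiner2007}.

\section{Discussion}

The conjecture that BH is valid under every Gaussian correlation is false for fixed effects. At small
levels it is true in the usual two-groups models, with no condition on the correlation or the
dimension. Two properties of the effects are responsible. Random placement keeps the cutoff from
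exceeding the value suggested by the marginal laws (Lemma~\ref{lem:tail}). Below that value, smoothness
prevents the discoveries from disappearing as fast as the BH boundary falls (Lemma~\ref{lem:slide}).
This supports the explanation proposed by \citet{sun2026} far outside the weakly correlated regime,
although Proposition~\ref{prop:counter}(a) shows that it cannot take the form of an unconditional
inequality.

Open questions:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Is $\FDR\le\alpha$ at every level when the effects are i.i.d., symmetric and unimodal? This would
  include the two-sided Gaussian Simes inequality.
\item Does Corollary~\ref{cor:exact} hold for symmetric effects with bounded support?
\item Can (A3) be dropped from Theorem~\ref{thm:main}, and can (A2) be relaxed to allow normal
  alternatives whose variances differ between tests?
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

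\paragraph{Examples (i)--(iii).}
Since $\lambda'\le1$, the function $e^{y^2/(2\sigma^2)}\Phib\{(y-\mu)/\sigma'\}$ is log-convex in $y$ whenever
$\sigma'\ge\sigma$, and mixtures preserve log-convexity. A mixture of normal laws with variances at least
$\sigma^2$ therefore has $h_k'\le\sigma^{-2}$ on $(0,\infty)$, and (A1) holds with
$B\ge\max\{h_k(0+),\sigma^{-2}\}$. In (ii), $h_k(0+)\le2\phi(0)/\sigma$, and (A2) is trivial. For (iii) and
for finite normal mixtures, (A2) follows from
$\log[\Phib\{(y-\mu)/\sigma'\}/\Phib\{(y+\mu)/\sigma'\}]=O(1+y)$, with $\sigma'$ the largest standard deviation
and $\mu$ a bound on the means. The Laplace, logistic and Student laws have bounded hazards in both
directions, which gives (A1) and (A2).

\paragraph{Lemma~\ref{lem:line}.}
For $c>0$, each index $j\ne i$ contributes at most one to $N(c,x)$. If $l=1+N(c,x)\ge b(c)$, then
$l\le p$, $c_l\le c$ and $1+N(c_l,x)\ge l$. Thus $C_a(\varepsilon_a)=c_{R'}$, where $R'$ is the number of BH
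rejections after the $i$th $p$-value is set to zero. Hypothesis $i$ is rejected exactly when its
$p$-value is at most $\alpha R'/p$, and the number of rejections is then $R'$ \citep{ferreira2006}. Hence
\[
\FDP=\sum_{a:\,\theta_a=0}\frac{\one\{\varepsilon_a\ge C_a(\varepsilon_a)\}}{b(C_a(\varepsilon_a))}.
\]
Integrating each term over $\varepsilon_a$, with $\phi(x)\,dx=e^{-\Lambda(x)}d\Lambda(x)$, gives \eqref{eq:I}.
Under \eqref{eq:slow}, convexity gives $\Lambda(C_a(x))-\Lambda(x)\le-(1-\delta)\{\Lambda(x)-\Lambda(x')\}$, and the
last claim follows by integration.

\paragraph{Lemma~\ref{lem:tail}.}
\emph{Step 1 (growth of $W$).} The function $M$ is nonincreasing, and the supremum defining $M(c)$ is
attained at some $y\in[0,c]$. By (A1), $h_k(v)\le B(1+v)$ for $v\ge0$. Adding one either to $y$ or to
$c-y$ therefore gives
\[
\frac{M(c+1)}{M(c)}\ge\exp\big[-\min\{y+2,\ B(2+c-y)\}\big]\ge\exp\{-(1-5\gamma)(c+4)\},
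\]
where we bounded the minimum by an average with weights $B/(B+1)=1-5\gamma$ and $1/(B+1)$. Hence there
is an integer $m_1=m_1(B)\ge3$ such that, for $c\ge m_1$ and $0\le v\le1$,
\begin{equation}\label{eq:growth}
W(c+1)\ge e^{2\gamma c}\,W(c),\qquad e^{-c-4}\le W(c+v)/W(c)\le e^{c+2}.
\end{equation}
Let $c_*$ be the least integer $\ge m_1$ with $W(c_*)\ge1$. Put $\cb=c_*+K_1$, where by \eqref{eq:growth}
we can take $K_1=K_1(B)$ so large that
\begin{equation}\label{eq:Wbig}
W(x-1)\ge4e^{(B+3)x}\qquad(x\ge\cb).
\end{equation}
For integers $v\in[m_1,c_*-1]$ we have $W(v)\le\exp\{-2\gamma v(c_*-1-v)\}$, and also
$W(m_1)\le1/\Phib(m_1)$. With \eqref{eq:growth}, this gives (a). Part (b) follows from
\eqref{eq:growth} and $\alpha S(0)\le W(c)\le\alpha/\Phib(c)$.

\emph{Step 2 (many noise values are large).} It suffices to prove (c) for the average over $a=(i,s)$
with $s$ fixed; changing all signs if necessary, let $s=1$. Fix $x\ge\cb$, let $y\in[0,x-1]$ attain
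$M(x-1)$, and put $d=e^{-x}p\,\Phib(y)$. Let $E_i$ be the event that, after $\varepsilon_i$ is moved to $x$
along its regression line, at most $d$ of the $p$ noise values are $\ge y-1$. It depends only on the
residuals, so it is independent of $\varepsilon_i$.

Form a graph on $V=\{j:\varepsilon_j\ge y\}$ by joining $j$ and $j'$ when $\Sigma_{jj'}\ge-1/x$, and let
$d_j$ be one plus the degree of $j$. An independent set of size $v$ satisfies $v-v(v-1)/x\ge0$,
because $\Sigma$ is positive semidefinite; so $v\le x+1$. In a uniformly random ordering of $V$, the
vertices that precede all their neighbours form an independent set of mean size $\sum_j1/d_j$ (the
Caro--Wei argument; see \citealp{alon2016}). Thus $\sum_j1/d_j\le x+1$, and
\[
\#\{j\in V:d_j\le d\}\le(x+1)d .
\]
If $y\le\varepsilon_i\le x$, then moving $\varepsilon_i$ to $x$ lowers each neighbour of $i$ by at most one.
On $E_i\cap\{y\le\varepsilon_i\le x\}$ we therefore have $i\in V$ and $d_i\le d$. Taking expectations, and
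using $\Phib(y)-\Phib(x)\ge\Phib(y)/2$, we obtain
\[
\frac1p\sum_i\P(E_i)\le2(x+1)e^{-x}.
\]

\emph{Step 3 (they receive effects).} If $b(x-2)\le1$, then $C_a(x)\le c_1\le x-2$. Otherwise, condition
on residuals outside $E_i$. By (A2), each $j\ne i$ whose noise is at least $y-1$ has $z_j\ge x-2$ with
probability at least $e^{-Bx}S(x-1-y)$, independently of the others. By \eqref{eq:Wbig} and
$b(x-1)\ge e^{-x}b(x-2)$, the expected number of such $j$ with $z_j\ge x-2$ is at least
\[
e^{-(B+1)x}pM(x-1)-1\ \ge\ \tfrac12e^{-(B+1)x}W(x-1)\,b(x-1)-1\ \ge\ e^xb(x-2).
\]
By Chebyshev's inequality, $N(x-2,x)\ge b(x-2)$ with conditional probability at least $1-4e^{-x}$.
This proves (c).

\paragraph{Lemma~\ref{lem:irr}.}
\emph{Step 1 (a large hazard forces a small tail).} Let $c\ge1$, $e\in\mathbb R$, $y=\min(e_+,c)$ and
$h=h_k(c-e)$. By (A1), $h_k(c-e-v)\ge h-B(1+v)$ for $v\ge0$. Integrating this and using (A2), we get for
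every $d\ge0$
\[
S_k(c-e)\exp\{(h-B)d-Bd^2/2\}\le S_k(c-e-d)\le S_k(c-y-d)\le\frac{\exp\{B(1+c)\}M(c)}{\Phib(y+d)} .
\]
Now use $\Lambda(v)\le v^2/2+v+1$ for $v\ge0$, and take $d=(h-y-B-1)_+/(B+1)$. After absorbing a factor
$1+h$, this yields
\begin{equation}\label{eq:point}
\frac{(1+h)S_k(c-e)}{b(c)}\le\frac{W(c)}n\,\exp\Big\{Kc+\frac{y^2}2-\frac{(h-y)_+^2}{K}\Big\}.
\end{equation}
On $Q$ we have $W(c)\le\exp(Km)$, by Lemma~\ref{lem:tail}(a).

\emph{Step 2 (a Gaussian estimate).} Let $y_k(x)=\min\{e_k(x)_+,Dm+1\}$, and for $y_0\ge0$ put
\[
X_k(y_0)=\sup_{m/2\le x\le Dm+1}\exp\{y_k(x)^2/2\}\,\one\{y_k(x)\ge y_0\}.
\]
Chernoff's bound gives $\P\{e_k(x)\ge y\}\le\exp(-y^2/2+\rho_kxy)$ for $y\ge0$. Divide the ranges of $x$
and $y_k(x)$ into unit intervals. Since $e_k$ is $1$-Lipschitz, rounding to their endpoints and summing
over the intervals costs a factor $\exp(Km)$. Thus
\begin{equation}\label{eq:X}
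\E X_k(0)\le\exp(Km+K\delta m^2)\ \ \text{if }\rho_k<\delta,\qquad
\E X_k(y_0)\le\exp(Km+\rho_kmy_0/2)\ \ \text{if }\rho_k\le0 .
\end{equation}

\emph{Step 3.} For (a), apply \eqref{eq:point} with $e=e_k(x)$. Suppose first that $h>(1-4\gamma)c$. Then
$e\le c$ and $h\le B(1+c-e)$. If $e>0$ this gives $h-y\ge h(1+1/B)-c-1\ge c/(5B)-1$, while $h-y=h$ if
$e\le0$. So the term of $k$ is at most $n^{-1}\exp(Km-m^2/K)X_k(0)$.

Suppose next that $h>rc$ and $\rho_k\le-r$. Then $y\ge rm/4$ or $h-y\ge rm/4$, so the term of $k$ is at
most
\[
n^{-1}\exp(Km)\big\{X_k(rm/4)+\exp(-r^2m^2/K)X_k(0)\big\}.
\]
Both bounds are free of $(c,x)$. Since $r^2m^2=m^{3/2}$, \eqref{eq:X} shows that their sum over $k$ has
negligible mean, provided $\delta_0$ is small.

For (b), use $\one\{e_k(x)\ge c\}/b(c)\le(\alpha/n)\exp(Km)X_k(0)$ and \eqref{eq:X}, again with $\delta_0$
small.

The count in (c) is nonincreasing in both $c$ and $x$. At the cost of a factor $\exp(Km)$, it suffices to
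bound the mean of the ratio at $x=m$ for each fixed $c\in[m,5m]$. By \eqref{eq:point} and \eqref{eq:X}
this mean is at most $\exp(Km)W(c)$. Since $\cb>16m$, Lemma~\ref{lem:tail}(a) gives
$W(c)\le\exp(Km-\gamma m^2)$.

\paragraph{Lemma~\ref{lem:slide}.}
Condition on a value of $w$ for which the supremum in Lemma~\ref{lem:irr}(a) is at most $1/m$; the
remaining values have negligible probability. Write $N^\circ=N_{\mathrm f}+N_{\mathrm s}$, where
$N_{\mathrm f}$ counts the fast tests and $N_{\mathrm s}$ the slow active ones. Each index $j$ has at most
one active signed test, so $N_{\mathrm s}(c,x)$ is a sum of independent indicators, with mean
\[
A(c,x)=\sum_{k\ \mathrm{slow}}S_k(c-e_k(x)).
\]
By \eqref{eq:irr}, both partial derivatives of $A$ are at most $cA+b(c)/m$ in absolute value on $Q$.

\emph{Step 1 (concentration).} We may assume that $b(m)\ge l_0$, since otherwise there is nothing to
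prove. Then $c_1\ge m$ and $l_0\ge m^{1/20}$. At a point with $b(c)\ge l_0/2$, Bernstein's inequality gives
\[
\P\big\{|N_{\mathrm s}-A|>\tfrac12\delta^3\max(A,b)\ \big|\ w\big\}\le2\exp(-\delta^6l_0/20).
\]
Take a union bound over such points in a grid of spacing $m^{-2}$ in $Q$. Each $z_k(\cdot)$ is
$1$-Lipschitz, so at any point under consideration $N_{\mathrm s}$ lies between its values at two grid
points at distance $O(m^{-2})$. Over this distance $A$ and $b$ change by $O(m^{-1})\max(A,b)$. Hence,
outside an event of negligible probability, $T=(N_{\mathrm f}+A)/b$ satisfies
\begin{equation}\label{eq:conc}
|N^\circ/b-T|\le\delta^3\max(T,1)\qquad\text{whenever } m\le c\le x\le\min(Dm,\cb),\ \ b(c)\ge l_0 .
\end{equation}

\emph{Step 2 (growth).} Follow the segment from $(c',x')$ to $(c,x)$, which stays in the region of
\eqref{eq:conc}. Along it, $N_{\mathrm f}$ is nondecreasing and $(\log b)'=-\delta\lambda(c)\le-\delta c$, where
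$c$ now denotes the running threshold. For a slow $k$ that is not irregular, and large $m$,
\[
(\delta-\rho_k)\,h_k(c-e_k(x))\le\max\{(\delta+r)(1-4\gamma)c,\ 2rc\}\le(1-3\gamma)\delta c .
\]
Therefore $A'\ge-(1-3\gamma)\delta cA-2b/m$ almost everywhere. It follows that $T$ has finitely many jumps,
all upward, and that between them it is absolutely continuous with
\[
T'\ge3\gamma\delta c\,T-2/m .
\]
For large $m$ the right side is at least $\gamma\delta m$ as long as $T\ge2/5$. By \eqref{eq:conc},
$T(c',x')\ge u-\delta^3>2/5$. So $T\ge u-\delta^3+\gamma\delta m(x-x')$ at the end of the segment, and
\eqref{eq:conc} gives $N^\circ/b\ge\min(T,3)-3\delta^3$ there.

\paragraph{Lemma~\ref{lem:few}.}
Take $m=c_1$, and suppose that $J=[x_-,x_+]$ is nonempty. Since $\delta\le b\le l_0^2$ on $J$, this
interval and the cutoffs $c_l$ in question lie within $O(m^{-1}\log m)$ of $m$. In particular
$(c_l,x)\in Q$ for $x\in J$. Fix $l$, and say that $k$ is \emph{lost} if $z_k(x_-)\ge c_l>z_k(x_+)$, which
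requires $\rho_k<0$. If no test is lost, then $N(c_l,\cdot)$ is nondecreasing on $J$.

If an inactive $k$ is lost, then $e_k(x_-)$ lies in an interval of length $|\rho_k||J|$ that is determined
by $\theta_k$ and contained in $[c_l,\infty)$. When $-r<\rho_k<0$, the density of $e_k(x_-)$ there is at most
$2\phi(c_l)$. When $\rho_k\le-r$, we have $\P\{e_k(x_-)\ge c_l\}\le\exp(-c_l^2/2-rx_-c_l)$. In both cases the
probability is $O(r\log m)\Phib(c_l)$. Since $n\Phib(c_l)\le l_0^2$, some inactive test is lost with
probability $O(rl_0^2\log m)$.

For the active tests, condition on $w$ as in the preceding proof, and let
$A_-(x)=\sum_{\rho_k<0}S_k(c_l-e_k(x))$. By \eqref{eq:irr}, $0\le-A_-'\le rc_lA_-+l/m$. The expected
number of active tests lost is therefore
\[
A_-(x_-)-A_-(x_+)=O(r\log m)\{A_-(x_-)+1\}.
\]
If $A_-(x_-)\le4l_0^2$, this is $O(rl_0^2\log m)$. Otherwise $A_-(x_+)\ge2l_0^2$, and with probability at
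least $1-\exp(-l_0^2/4)$ there are $l_0^2$ tests that stay above $c_l$ throughout $J$. The assertion for $l$
then holds trivially. Summing over $l$, the failure probability is
$O(rl_0^4\log m)=O(m^{-1/20}\log m)$.

\paragraph{Theorem~\ref{thm:main}.}
By \eqref{eq:I}, $(\FDR(\theta)-\alpha p_0/p)_+\le(\alpha/n)\sum_{a\in\K}\E[(I_a-1)_+\mid\theta]$. It thus
suffices to show, for each fixed $\delta\le\delta_0$, that
\begin{equation}\label{eq:goal}
\frac1n\sum_{a\in\K}\E(I_a-1)_+\le K\delta+o(1)\qquad(\alpha\to0),
\end{equation}
uniformly over $p$, $\Sigma$ and the laws of the effects. Note that $\cb\to\infty$ and
$c_1\ge c_p\to\infty$.

\emph{Step 1 (reductions).} Since $C\le c_1$, the range $x\ge b^{-1}(\delta)$ contributes at most $\delta$ to
$I_a$. By Lemma~\ref{lem:tail}(c), the mean contribution of $x\ge\cb$, averaged over $a$, is at most
\[
\int_{\cb}^\infty\Big\{Kxe^{-x}+\frac{\Phib(x)}{\Phib(x-2)}\Big\}\lambda(x)\,dx\le K\int_{\cb}^\infty x^2e^{-x}\,dx .
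\]
The range $J$ contributes at most $\log(l_0^2/\delta)$. Its expected contribution on the event that the
conclusion of Lemma~\ref{lem:few} fails is therefore $O(c_1^{-1/20}\log^2c_1)$. So we may restrict
attention to $x\le\xb$, and may use that conclusion whenever $x\in J$. This step does not need (A3).

Now take $m=c_p$, so that $\xb\le\min(Dm,\cb)$ by (A3), and $\alpha\le\exp(-m^2/2)$. An inactive test with
$z_k(x)\ge c$ has $e_k(x)\ge c$. Hence, by Lemma~\ref{lem:irr}(b), outside an event of negligible
probability we have
\begin{equation}\label{eq:nulls}
N(c,x)-N^\circ(c,x)\le\delta^3b(c)\quad\text{on }Q,
\end{equation}
and the conclusion of Lemma~\ref{lem:slide} holds. The exceptional event contributes $o(1)$, because
the integral over $x\le\xb$ never exceeds $\Lambda(\xb)\le Km^2$.

\emph{Step 2 (the first crossing persists).} The set $\{x\in[c_p,\xb]:C(x)\le x\}$ is closed, being the
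union over $l$ of the sets $\{x\in[c_l,\xb]:1+N(c_l,x)\ge l\}$. We may assume that it is nonempty. Let $x'$
be its least point, $c'=C(x')$ and $\Delta=\delta/m$. We claim that
\begin{equation}\label{eq:claim}
C(x)\le c'+\delta(x-x')\qquad\text{for }x'+\Delta\le x\le\xb .
\end{equation}
If $b(c')\le l_0^2$, then $[x',\xb]\subset J$, and Lemma~\ref{lem:few} gives $C(x)\le c'$.

Let $b(c')>l_0^2$. By \eqref{eq:nulls}, $N^\circ(c',x')\ge(1-2\delta^3)b(c')$ for large $m$. Let $x^\circ$ be the
point at which the threshold $c=c'+\delta(x-x')$ reaches $c_{l_0}$. Over $[x',x'+\Delta]$, $b(c)$ changes by a
bounded factor, so $x^\circ\ge x'+\Delta$ for large $m$. For $x'+\Delta\le x\le\min(x^\circ,\xb)$,
Lemma~\ref{lem:slide} gives
\[
N(c,x)/b(c)\ge1-6\delta^3+\gamma\delta^2\ge1,
\]
and hence $C(x)\le c$. If $x^\circ<\xb$, then $[x^\circ,\xb]\subset J$ and $N(c_{l_0},x^\circ)\ge l_0$, so
Lemma~\ref{lem:few} gives $C(x)\le c_{l_0}$ on $[x^\circ,\xb]$. This proves \eqref{eq:claim}.

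Since $c'\le x'$, Lemma~\ref{lem:line} bounds the contribution of $[x'+\Delta,\xb]$ by $1/(1-\delta)$. That of
$[x',x'+\Delta]$ is at most $\Delta\,\lambda(Dm+1)\le K\delta$. This proves \eqref{eq:goal}.

\paragraph{Theorem~\ref{thm:const}.}
The claim is trivial for $\alpha\ge1/4$. We use the following result of \citet[Corollary~3.2]{wei2026}: if
$U_{(1)}\le\dots\le U_{(p)}$ are the ordered one- or two-sided $p$-values of a centred Gaussian vector with
unit variances, then $\P\{U_{(l)}\le tl/p\text{ for some }l\}\le2et$ for $0<t<1$.

A rejected inactive test has noise beyond the BH cutoff. So if BH makes a rejection, and at least half of
the rejected signed tests are inactive, then this event occurs for the vector $\varepsilon$ with $t=2\alpha$.
Such outcomes add at most $4e\alpha$ to the FDR. By the proof of Lemma~\ref{lem:line}, it remains to
bound the average of $\E I_a$ by a constant, with the integral restricted to those $x$ for which
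\begin{equation}\label{eq:half}
N^\circ(C(x),x)\ge b(C(x))/2 .
\end{equation}

Fix $\delta=\delta_0$, and let $m_0=m_0(B)$ be a sufficiently large power of two. Since $I_a\le\Lambda(c_1)+1$,
we may assume that $c_1\ge m_0$. The points with $x\le2m_0$ or $C(x)<x-1$ contribute at most $K$. As in
Step~1 above, at a further cost of $K$ we may restrict to $x\le\xb$ and use Lemma~\ref{lem:few} on $J$.

For $m=m_0,2m_0,4m_0,\dots$, call the block $[2m,4m)$ \emph{good} if the conclusion of
Lemma~\ref{lem:slide} holds at scale $m$ and, in case $\cb>Dm$, the supremum in Lemma~\ref{lem:irr}(c)
is at most one. A block contributes at most $Km^2$, and fails to be good with negligible probability. The
blocks that are not good therefore contribute at most $K$ in expectation.

Consider the remaining points: those $x\le\xb$ that lie in good blocks and satisfy $x-1\le C(x)\le x$ and
\eqref{eq:half}. If there are any, choose one, $x'$, with $\Lambda(x')$ within one of the infimum of $\Lambda$
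over them. The remaining points below $x'$ contribute at most one. Let $[2m,4m)$ be the block of $x'$, and
put $c'=C(x')\ge m$ and $\Delta=2/(\gamma\delta m)$. The interval $[x',x'+\Delta]$ contributes at most $K$, so by
Lemma~\ref{lem:line} it suffices to prove \eqref{eq:claim}.

If $b(c')\le l_0^2$, this is again Lemma~\ref{lem:few}. Otherwise $x^\circ\ge x'+\Delta$ as before, and
Lemma~\ref{lem:slide} with $u=\frac12$ gives $N^\circ(c,x)\ge2b(c)$ at $c=c'+\delta(x-x')$, for
$x'+\Delta\le x\le\min(x^\circ,Dm,\cb)$. If $\cb\le Dm$, we finish as in Step~2 above. If $\cb>Dm$, use this
bound at $x=x'+\Delta\le5m$. There, at most $b(c)$ of the tests counted by $N^\circ(c,x)$ have $\rho_k<0$,
because the block is good. At least $b(c)$ of them have $\rho_k\ge0$, and these stay above $c=c'+\delta\Delta$
for all larger $x$. This gives \eqref{eq:claim}.

\paragraph{Proposition~\ref{prop:counter}.}
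For (a) and (b) we use the conditional large-$p$ limit, as in \citet{finner2007,dobriban2026,sun2026}.
With common correlation $\rho$, write $\varepsilon_j=Y+\sqrt{1-\rho}\,Z_j$, where $Y\sim N(0,\rho)$ and the $Z_j$
are independent standard normal variables. Put
\[
T(v;Y)=\frac{\alpha\,\P(|z_1|\ge v\mid Y)}{2\Phib(v)},\qquad
L(v,y)=\frac{\Phib\{(v-y)/\sqrt{1-\rho}\}}{\Phib(v)} .
\]
Suppose that $T(\cdot\,;Y)<1$ on $[c_p,v_-]$ and $T(v_+;Y)>1$; note that $c_p$ does not depend on $p$. By the
Glivenko--Cantelli theorem given $Y$, the BH cutoff eventually lies in $[v_-,v_+]$, and
\begin{equation}\label{eq:lim}
\liminf_{p\to\infty}\FDP\ge\tfrac12\pi_0\alpha\min_{v_-\le v\le v_+}L(v,|Y|).
\end{equation}
By Fatou's lemma we may integrate this over $Y$. The product of $L(v,y)$ and the density of $Y$ at $y$ is
the density $f_v(y)$ of $Y$ given $\varepsilon_1\ge v$. This is the density of
$\rho v+\rho O_v+\sqrt{\rho(1-\rho)}\,Z$, where the overshoot $O_v\ge0$ is independent of $Z$ and
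$\P(O_v>t)\le e^{-vt}$. In particular $L(v,y)\le(1-\rho)^{-1/2}\exp\{y^2/(2\rho)\}$.

(a) Here $1-\pi_0=\alpha^{1/2+o(1)}$, so the assumptions hold by example (ii). Let $|Y|=c/2+w$ with
$|w|\le\log c$. The nulls contribute at most $\sqrt2\,\alpha e^{Y^2}=\alpha^{1/4+o(1)}$ to $T(v;Y)$, and the
signals at most $\Phib(c)/\Phib(v)$. Thus $T<1$ for $v\le c-1/c$. Uniformly in $w$ and $|t|\le1$,
\[
T(c+t/c;Y)=e^{t-\psi(w)}+o(1),\qquad \psi(w)=-\log\frac{1+\Phi(-w/\sqrt{3/2})}{2}\in(0,\log2),
\]
because the two components of $g_1$ give statistics with absolute conditional means $2c+w$ and $c-w$, and
variance $3/2$. So we can take $v_\pm=c+\{\psi(w)\pm o(1)\}/c$. From $\lambda(v)=v+O(1/v)$ we get
$\partial_v\log L(v,|Y|)=2w+O(1/c)$ for $|v-c|\le1/c$. Integrating \eqref{eq:lim} over both signs of $Y$ gives
\[
\liminf_{p\to\infty}\frac{\FDR}{\pi_0\alpha}\ge\int_{|w|\le\log c}
\Big\{1+\frac{2w\psi(w)-o(1)(1+|w|)}c\Big\}f_c(c/2+w)\,dw
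=1+\frac{\E[Z\psi(Z/2)]+o(1)}c .
\]
The expectation is positive because $\psi$ is strictly increasing, and $1-\pi_0=o(1/c)$.

(b) Let $V=1-\rho+\sigma_+^2$. For $s=\pm1$, define $v_s>0$ by $v_s^2\{1-(1-s\rho)^2/V\}=2\log(1/\alpha)$, and put
$q_s=(1-s\rho)/V$ and $\beta_s=\rho q_s/(1-q_s)$. For small $\rho$ we have $0<\beta_1<\beta_{-1}<1$. Let
$Y=s(\rho v_s+w)$, with $w$ in a fixed compact set. If $\rho$ is small in terms of $\sigma_\pm$, the upper tail
of the positive effects dominates $T$, and uniformly for $c_p\le v\le2v_s$,
\[
\log T(v;Y)=\log\alpha+\frac{v^2}2-\frac{(v-Y)^2}{2V}+O(1).
\]
The explicit part has derivative in $v$ at least a positive constant times $v_s$ on this range, and it
vanishes at $v=v_s-s\beta_sw/\rho+o(1)$. So we can take $v_\pm$ of this form. Then $f_v(|Y|)$ converges,
uniformly for $v\in[v_-,v_+]$, to the $N(0,\rho(1-\rho))$ density at $(1+s\beta_s)w$. Integrating
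\eqref{eq:lim} and enlarging the compact set, we find that the limit in question is at least
\[
\frac12\Big(\frac1{1+\beta_1}+\frac1{1-\beta_{-1}}\Big)\ge1+\frac{\beta_{-1}-\beta_1}2>1 .
\]

(c) With two nulls the FDR is $\alpha$. With one null, let $x=|\varepsilon_1|$. If the effect has the sign of
the noise, the FDP is $\frac12\one\{x\ge c_2\}$, which has mean $\alpha/2$. Otherwise the FDP is $\frac12$ on
$[c_2,c_1]$, one on $(c_1,c_1+2c_2)$ and $\frac12$ beyond, so its mean is $3\alpha/4+o(\alpha)$. Hence
$\FDR=\frac14\alpha+\frac12\cdot\frac58\alpha+o(\alpha)=\frac9{16}\alpha+o(\alpha)$.

\end{document}
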